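# Sandwich-Shaped Noise: Private Least Squares with Robust Standard Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time differentially private algorithm for least squares whose noise is, in every direction, a small fraction of the heteroskedasticity-robust ("sandwich") covariance. It also yields the robust standard error of every coefficient, and it takes no bound on covariates, labels, or residuals. On well-spread data it needs $\widetilde O(d/\varepsilon^2)$ samples, which for constant $\varepsilon$ is too few to release the sandwich matrix itself. The algorithm of Brown et al. (2024) scales its noise to the largest residual and can need $2^{\Omega(d)}$ samples for the same accuracy. A lower bound for unbiased algorithms, valid dataset by dataset, shows that our noise is nearly the smallest possible on such data.

## 1 Introduction

We show how to make the noise in private least squares follow the regression's robust standard errors. For $X\in\mathbb R^{n\times d}$ and $y\in\mathbb R^n$, write $S=X^\top X$, $\beta_{\rm ols}=S^{-1}X^\top y$, and $e_i=y_i-x_i^\top\beta_{\rm ols}$. If the labels are independent with a common variance, the covariance of $\beta_{\rm ols}$ is a multiple of $S^{-1}$. Applied work seldom trusts that assumption. It uses the *sandwich covariance* (Eicker, 1967; White, 1980)

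$$V=S^{-1}MS^{-1},\qquad M=\sum_i e_i^2x_ix_i^\top,$$

and reports $\mathrm{se}(a)=\sqrt{a^\top Va}$ as the standard error of $\langle a,\beta_{\rm ols}\rangle$.

Our starting point is the `ISSP` algorithm of Brown et al. (2024), which needs about $d$ samples whatever the condition number of $S$. Suppose every leverage $h_i=x_i^\top S^{-1}x_i$ is at most a small $L_0$ and every $|e_i|$ is at most $R$. Then `ISSP` adds to $\beta_{\rm ols}$ Gaussian noise with covariance $\Theta(L_0R^2\log(1/\delta)/\varepsilon^2)\,S^{-1}$.

On homoskedastic data this noise is soon negligible. On heteroskedastic data, the noisiest observation sets the noise for every coefficient. The least $K$ with $R^2S\preceq KM$ then acts as a second condition number, and the noise falls below $V$ only when $n\gtrsim Kd/\varepsilon^2$. This raises a question.

> *Can the noise be shaped like $V$, with about $d$ samples and no knowledge of the residuals?*

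The standard routes need more samples. Releasing $V$ is a covariance estimation problem, which costs about $d^{3/2}$ samples (Narayanan, 2023). One could instead run OLS on disjoint blocks and privately average the fits. With a covariance-aware mean estimator this takes about $d$ blocks, and coordinate by coordinate it takes about $\sqrt d$. Each block needs at least $d$ rows.

We answer the question affirmatively, with an algorithm that never forms $V$.

### 1.1 Our Results

Two datasets are *adjacent* if they differ in one row. Two laws are *$(\varepsilon,\delta)$-indistinguishable* if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. An algorithm is *$(\varepsilon,\delta)$-differentially private* if its outputs on adjacent datasets are always so related (Dwork et al., 2006).

Our algorithm is private on all inputs. It is accurate under the following condition.

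**Definition 1 (Balance).** Let $S$ be invertible. For $\sigma\in\mathbb R^n$ put $M_\sigma=\sum_i\sigma_i^2x_ix_i^\top$, $V_\sigma=S^{-1}M_\sigma S^{-1}$, and $s_i=(x_i^\top V_\sigma x_i)^{1/2}$. We call $\sigma$ *$L$-balanced for $X$* if $M_\sigma$ is invertible and

1. $\sigma_i^2\,x_i^\top M_\sigma^{-1}x_i\le L$ for all $i$,
2. $s_i^2\,x_i^\top M_\sigma^{-1}x_i\le L^2$ for all $i$, and
3. $\sum_i s_i^2x_ix_i^\top\preceq LM_\sigma$.

A dataset $(X,y)$ is *$L$-balanced* if its residual vector $e$ is $L$-balanced for $X$.

By Cauchy–Schwarz, condition 2 gives $h_i\le L$, so $L\ge d/n$. For constant $\sigma$, the whole definition reduces to $\max_i h_i\le L$.

In general, balance expresses the conditions under which robust standard errors can be trusted without privacy. Suppose the labels have independent errors with standard deviations $\sigma_i$.

- Condition 1 says that no observation contributes more than an $L$ fraction of the variance of any $\langle a,\beta_{\rm ols}\rangle$. This is the usual hypothesis of the central limit theorem.
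- We have $\mathbb E M-M_\sigma=\sum_i(s_i^2-2h_i\sigma_i^2)x_ix_i^\top$ (cf. Chesher and Jewitt, 1987). So when leverages are small, condition 3 says that the sandwich estimator has small relative bias.
- Condition 2 affects only the rate, since condition 3 implies it with $\sqrt L$ in place of $L$.

**Theorem 2 (Main Theorem).** Let $\varepsilon\in(0,1]$, $\delta\in(0,1/2]$, and $\ell=\log(n/\delta)$. Let $C$ be a sufficiently large absolute constant. Algorithm 1 takes a dataset and a sampling rate $p\in[1/n,\varepsilon/128]$.

1. It is $(\varepsilon,\delta)$-differentially private.
2. Suppose the dataset is $L$-balanced and $CL\ell\log n\le p\le\varepsilon/(C\log n)$. Then the output $\tilde\beta$ is within total variation distance $n^{-2}$ of a random vector with mean $\beta_{\rm ols}$ and covariance between $\gamma V/2$ and $\gamma V$, where $\gamma=O(p\log(1/\delta)/\varepsilon^2)$. For the smallest allowed $p$,
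$$\gamma=O\!\left(\frac{L\,\ell^2\log n}{\varepsilon^2}\right).$$
3. Let $\alpha\in(0,1)$ and $p=\alpha^2\varepsilon^2/(C\ell^2)$. Suppose the dataset is $L$-balanced with $L\le\alpha^4\varepsilon^2/(C^2\ell^4)$. Fix any list of at most $n$ vectors $a$. Post-processing the output gives numbers $\widehat{\mathrm{se}}(a)$ such that, with probability at least $1-1/n$, every listed $a$ satisfies
$$|\langle a,\tilde\beta-\beta_{\rm ols}\rangle|\le\alpha\,\mathrm{se}(a),\qquad|\widehat{\mathrm{se}}(a)-\mathrm{se}(a)|\le\alpha\,\mathrm{se}(a).$$
4. It uses $\mathrm{poly}(n,d,\log(1/\delta))$ real-arithmetic operations.

Part 3 needs no input that depends on the data. When $L=\widetilde O(d/n)$ and $\alpha$ is constant, it reproduces the full table of coefficients and robust standard errors from $\widetilde O(d/\varepsilon^2)$ rows.

> **Algorithm 1: `Sandwich`**
>
> **Input:** dataset $(X,y)$; privacy parameters $\varepsilon,\delta$; sampling rate $p$.
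>
> 1. Set $k=\lceil\log_2(4n^2/\delta)\rceil$, $J=\lceil16k/\varepsilon\rceil$, $\lambda=p/(32k)$, $\varepsilon_0=64p$, and
> $$B=\left\lfloor\max\left\{\frac{\varepsilon}{2\varepsilon_0},\ \frac{\varepsilon^2}{32\varepsilon_0^2\log(4/\delta)}\right\}\right\rfloor.$$
> 2. $\mathtt{SCORE},v\leftarrow\mathtt{LeverageFilter}(X,\lambda,J)$ (Appendix B.2).
> 3. If $\mathtt{SCORE}+\mathrm{Lap}(4/\varepsilon)>J/2$, return `FAIL`.
> 4. Call $\mathtt{RandomFit}(X,y,v,p,k)$ (Algorithm 2) independently $B$ times. Let $\tilde\beta_1,\dots,\tilde\beta_N$ be the results other than $\bot$.
> 5. Return these vectors and their average $\tilde\beta$, or `FAIL` if $N=0$.

The next claim compares the guarantee with that of `ISSP`.

**Claim 3.** Let $R=\max_i|e_i|>0$.

1. If $\max_ih_i\le L_0$ and $R^2S\preceq KM$, the dataset is $KL_0$-balanced.
2. For every $d\ge2$ and even $q\ge2$, there is an $O(d/n)$-balanced dataset with $n=(2d-1)q$ rows and $R^2(S^{-1})_{11}=\Omega((25/16)^d)\,V_{11}$.

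By part 1, wherever Theorem 2 applies, our worst-direction ratio of noise to $V$ is at most that of `ISSP`, up to logarithms. By part 2, it can be exponentially smaller.

We also obtain a statistical guarantee. In the model below, $V_\sigma$ is the exact covariance of nonprivate OLS.

**Corollary 4.** Let $y_i=x_i^\top\beta^*+\sigma_iz_i$, where the $z_i$ are independent and $O(1)$-subgaussian with mean $0$ and variance $1$. Suppose the unknown $\sigma$ is $L_0$-balanced for $X$. Run Algorithm 1 with $p=C'L_0\ell\log^2n$ for a large constant $C'$, and assume $p\le\varepsilon/(C\log n)$. Then $\tilde\beta$ is within total variation distance $2n^{-2}$ of a vector with mean $\beta^*$ and covariance at most
$$\left(1+O(L_0\ell^2\log^2n/\varepsilon^2)\right)V_\sigma.$$

For example, take constant $\sigma$ and subgaussian covariates with covariance $\Sigma$. With high probability, $L_0=O((d+\log n)/n)$ and $S\succeq n\Sigma/2$. Markov's inequality then gives $\|\tilde\beta-\beta^*\|_\Sigma\le\alpha\sigma$ with probability $0.99$ from
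$$n\approx\frac d{\alpha^2}+\frac{d\log(1/\delta)}{\alpha\varepsilon}$$
samples, up to powers of $\log n$. The bound for `ISSP` contains $d/\alpha^2+d\log^2(1/\delta)/\varepsilon^2$, which by AM–GM is at least of this order.

Sections 2 and 3 analyze one random fit. Sections 4–6 establish privacy, utility, and running time. The appendices contain related work, preliminaries, the proof of Claim 3, and the lower bound.

### 1.2 Optimality

The following bound applies to each dataset separately.

**Theorem 5.** Fix a dataset with $S$ and $M$ invertible and all $h_i<1$. Consider it together with the $n$ datasets obtained by zeroing one row. Let an algorithm be $(\varepsilon,\delta)$-differentially private, with $\varepsilon\le1$ and $\delta\le\varepsilon^2/100$. Suppose that on each of these datasets, its output is within total variation distance $\varepsilon^2/100$ of a vector whose mean is that dataset's OLS solution and whose covariance is at most $\Gamma$. Then:

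1. On some subspace of dimension at least $d/2$, we have $a^\top\Gamma a\ge\frac{d}{32n\varepsilon^2}\,a^\top Va$.
2. If $\Gamma\preceq\gamma V$, then $\gamma\ge\max_ie_i^2x_i^\top M^{-1}x_i/(16\varepsilon^2)$.

On balanced data, Algorithm 1 meets these hypotheses with $\Gamma=O(\gamma)V$ (Appendix D). When $L=\widetilde O(d/n)$, no algorithm in this class improves on it by more than logarithmic factors on the subspace in part 1. Part 2 shows that the first balance condition, with $L\ll\varepsilon^2$, is necessary for negligible noise in this class.

We do not show that the other two conditions are necessary for private estimation, and we have not optimized constants or logarithms.

### 1.3 Techniques

**Random weights.** It is tempting to release a draw from $\mathcal N(\beta_{\rm ols},\gamma V)$. But changing one row changes every residual, so every term of $M$ moves. The analysis of `ISSP` relies on $S$ changing through only a small total weight of rank-one terms.

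We instead solve least squares with random weights, as in the Bayesian bootstrap (Rubin, 1981). For independent weights of mean one, the fit is approximately $\beta_{\rm ols}+S^{-1}\sum_i(w_i-1)e_ix_i$. The covariance of this expression is a multiple of $V$.

**Privacy.** We release a fit only if both the covariates and the gradients at that fit have small leverage. Deleting a point can then be offset exactly by a small change to the other weights. Along the line that performs this exchange, the log-density is concave with small curvature. A large slope at the start would persist and force too much probability mass further along the line, so large slopes are rare.

This shows that adding a point cannot make an output much more likely. Subsampling supplies the opposite inequality, since each point is usually absent.

**Accuracy.** Fits on subsamples are biased, and averaging does not remove bias. We therefore tilt the weights by a determinant, as in volume sampling (Dereziński and Warmuth, 2018). Revealing the weights one at a time then makes the fit a martingale. The three balance conditions control its increments in the geometry of $V$.

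### 1.4 Notation

For a vector $w$, let $S_w=\sum_iw_ix_ix_i^\top$ and $\beta_w=S_w^{-1}\sum_iw_ix_iy_i$. Let $g_i(\beta)=(y_i-x_i^\top\beta)x_i$. For a set $T$, let $S_T=\sum_{i\in T}x_ix_i^\top$ and $M_T(\beta)=\sum_{i\in T}g_i(\beta)g_i(\beta)^\top$. We write $T+j$ for $T\cup\{j\}$. Constants in $O(\cdot)$ do not depend on $C$, except in bounds where a specific value of $p$ has been substituted. The notation $\widetilde O$ hides powers of $\ell$.

We often use that $\det S_w$ is affine in each $w_i$. Integrating out independent weights therefore replaces them by their means.

## 2 Analysis of Random Reweighting

Set $\kappa=\lceil640\log n\rceil$ and $m=60\kappa k$. Let $f$ be the $\mathrm{Beta}(\kappa,\kappa)$ density. Define
$$\Lambda(T,\beta)=\max_{i\in T}\max\left\{x_i^\top S_T^{-1}x_i,\ g_i(\beta)^\top M_T(\beta)^{-1}g_i(\beta)\right\},$$
with $\Lambda=\infty$ if either matrix is singular.

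**Definition 6 (Safe weights).** For $r\in\{0,\dots,k\}$, a vector $w$ with support $T$ is *$r$-safe* if
$$\Lambda(T,\beta_w)<\frac1{m+r}\qquad\text{and}\qquad\left|w_i-\tfrac12\right|<\frac18-\frac r{16k}\quad\text{for all }i\in T.$$
Let $\phi(w)=2^{r-k-1}$ for the largest such $r$, and let $\phi(w)=0$ if there is none. In particular, $\phi\le1/2$.

> **Algorithm 2: `RandomFit`**
>
> **Input:** dataset $(X,y)$; vector $v\in[0,1]^n$; parameters $p,k$.
>
> 1. If $S_v$ is singular, return $\bot$.
> 2. Put each $i$ in $T_0$ independently with probability $pv_i$.
> 3. Independently draw a $d$-element set $T_1$ with probability $\det(S_{T_1})\prod_{i\in T_1}v_i\,/\det S_v$.
> 4. Draw independent weights $w_i\sim\mathrm{Beta}(\kappa+1,\kappa)$ on $T_1$ and $w_i\sim\mathrm{Beta}(\kappa,\kappa)$ on $T_0\setminus T_1$. Set $w_i=0$ elsewhere.
> 5. Return $\beta_w$ with probability $\phi(w)$, and $\bot$ otherwise.

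### 2.1 The Law of the Weights

Let $\mu_v$ be the product law under which $w_i$ is $0$ with probability $1-pv_i$ and otherwise has density $f$.

**Claim 7.** The weights in Algorithm 2 have law $\det(S_w)\,\mu_v(dw)/Z_v$, where $Z_v=\det(pS_v/2)$.

*Proof.* The $\mathrm{Beta}(\kappa+1,\kappa)$ density is $2tf(t)$. So multiplying the $i$th factor of $\mu_v$ by $w_i$ gives $pv_i/2$ times that law. Now expand $\det S_w=\sum_{|T_1|=d}\det(S_{T_1})\prod_{i\in T_1}w_i$ by Cauchy–Binet. ∎

For a set $T$ and a measurable $E\subseteq\mathbb R^d$, define $Z_T=\det(S_T/2)$ and
$$Q_T(E)=\int_{(0,1)^T}\mathbf 1\{\beta_w\in E\}\,\phi(w)\det(S_w)\prod_{i\in T}f(w_i)\,dw.$$
By Claim 7, `RandomFit` returns a point of $E$ with probability
$$P_v(E)=F_v(E)/Z_v,\qquad F_v(E)=\mathbb E_T\,Q_T(E),\tag{1}$$
where $T$ contains each $i$ independently with probability $pv_i$. Also $\mathbb E_TZ_T=Z_v$.

### 2.2 Deleting a Point

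The next claim is the core of the privacy proof. It assumes nothing about the data.

**Claim 8 (Deletion).** For all $T$, all $j\notin T$, and all $E$,
$$Q_{T+j}(E)\le6\,Q_T(E)+2^{1-k}Z_T.$$

*Proof.* If $zz^\top\preceq cA$, then $A-zz^\top\succeq(1-c)A$. So if $\Lambda(T+j,\beta)<1/(m+r)$, then
$$x_i^\top S_T^{-1}x_i,\quad g_i(\beta)^\top M_T(\beta)^{-1}g_i(\beta)\ <\ \frac1{m+r-1}\qquad\text{for all }i\in T+j.\tag{2}$$

We may assume that some $0$-safe vector has support $T+j$, since otherwise $Q_{T+j}=0$. Put $t_1=k+1$. For $0\le t\le t_1$, (2) gives
$$\int_{(0,1)^T}\det(S_u+tx_jx_j^\top)\prod_if(u_i)\,du=Z_T(1+2t\,x_j^\top S_T^{-1}x_j)\le\tfrac54Z_T.\tag{3}$$

Fix the weight $t_0$ of point $j$. It suffices to bound, uniformly in $t_0$, the integral over the remaining weights $u$. We may assume $t_0\in(3/8,5/8)$, since otherwise $\phi=0$.

Let $U$ be the open set of $u$ for which $(u,t_0)$ is $1$-safe. By (3), the complement of $U$ contributes at most $\frac54 2^{-k-1}Z_T$.

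**Exchanging weight.** For $u\in U$, let $\beta=\beta_{(u,t_0)}$ and write $g_i=g_i(\beta)$. Define $b=b(\beta)\in\mathbb R^T$ by $b_i=g_i^\top M_T(\beta)^{-1}g_j$. Using (2) and Cauchy–Schwarz,
$$\sum_{i\in T}b_ig_i=g_j,\qquad\|b\|_2^2\le1/m,\qquad\|b\|_\infty\le1/m.\tag{4}$$

For $t\in[0,t_1]$, put
$$\Phi_t(u)=u+(t_0-t)b,\qquad S(t)=S_{\Phi_t(u)}+tx_jx_j^\top.$$
Since $t_1/m\le1/8$, the entries of $\Phi_t(u)$ lie in $[1/4,3/4]$. Hence $S(t)\succeq S_T/4$.

By (4), the weights $(\Phi_t(u),t)$ satisfy the normal equations at the same $\beta$. So $\Phi_t(u)$ determines $\beta$, hence $b$, hence $u$. Thus $\Phi_t$ is a smooth injection on $U$.

**The Jacobian.** Let $G$ be the $d\times|T|$ matrix with columns $g_i$. Differentiating the normal equations in $u$, and the identity in (4) in $\beta$, gives
$$D_u\beta=S(t_0)^{-1}G,\qquad G\,D_\beta b=S_b-x_jx_j^\top.$$
By the identity $\det(I+AA')=\det(I+A'A)$,
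$$\det D\Phi_t=\det\!\left(I+(t_0-t)S(t_0)^{-1}(S_b-x_jx_j^\top)\right)=\frac{\det S(t)}{\det S(t_0)}.$$
The pullback under $\Phi_t$ of the measure integrated in (3) therefore has density
$$\pi_t(u)=\frac{(\det S(t))^2}{\det S(t_0)}\prod_{i\in T}f(\Phi_t(u)_i).$$
In particular, $\int_U\pi_{t_1}\le\frac54Z_T$. The integral that remains to be bounded is $\int_U\mathbf 1\{\beta\in E\}\,\phi(u,t_0)\,\pi_{t_0}(u)\,du$.

**Curvature.** Fix $u$ and let $\psi(t)=\log\pi_t(u)$. Then
$$-\psi''(t)=2\left\|S(t)^{-1/2}(S_b-x_jx_j^\top)S(t)^{-1/2}\right\|_F^2-\sum_ib_i^2(\log f)''(\Phi_t(u)_i).$$
With $\bar x_i=S_T^{-1/2}x_i$, the inequality $b_ib_l\le(b_i^2+b_l^2)/2$ gives
$$\Big\|\sum_{i\in T}b_i\bar x_i\bar x_i^\top\Big\|_F^2=\sum_{i,l\in T}b_ib_l\langle\bar x_i,\bar x_l\rangle^2\le\sum_{i\in T}b_i^2\|\bar x_i\|^2\le m^{-2}.$$
Also $\|\bar x_j\bar x_j^\top\|_F\le1/m$, and $0\le-(\log f)''\le18(\kappa-1)$ on $[1/4,3/4]$. Together with $S(t)\succeq S_T/4$, these bounds yield
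$$0\le-\psi''(t)\le\frac{128}{m^2}+\frac{18(\kappa-1)}m\le\frac{18\kappa}m.$$

**Steep lines are rare.** Call $u\in U$ *steep* if $\psi(t_0)>\psi(0)+1$. For steep $u$, concavity gives $\psi'(0)\ge1/t_0\ge8/5$. Since $18\kappa t_1/m\le3/5$, we have $\psi'\ge1$ throughout $[0,t_1]$. Hence $\pi_{t_0}(u)\le e^{-k}\pi_{t_1}(u)$. As $\phi\le1/2$, the steep points contribute at most $\frac58e^{-k}Z_T$.

For every other $u\in U$, we have $\pi_{t_0}(u)\le e\,\pi_0(u)$. If $(u,t_0)$ is $r$-safe with $r\ge1$, then $\Phi_0(u)$ is $(r-1)$-safe. This follows from (2) and $t_0\|b\|_\infty\le1/(16k)$. So $\phi(u,t_0)\le2\phi(\Phi_0(u))$. Because $\Phi_0$ preserves $\beta$, changing variables shows that these points contribute at most $2e\,Q_T(E)$.

Adding the three contributions and integrating over $t_0\sim f$ proves the claim. ∎

## 3 Analysis of `RandomFit` on Balanced Data

Let
$$\nu=\frac{2\kappa+2}{(2\kappa+1)p}-1\in\left[\frac1{2p},\frac4{3p}\right].$$
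This is the variance of $2w_i/p$ under $\mu_{\mathbf 1}$, and it does not depend on the data.

**Claim 9 (One fit is sandwich-shaped).** Suppose the dataset is $L$-balanced, $v=\mathbf 1$, and $p\ge CL\ell\log n$. Let $\theta=30\sqrt{L/p}\,\log n$. There is a random vector $\beta^\circ$ such that, with probability at least $1-n^{-6}$, the weights $w$ are $k$-safe and $\beta_w=\beta^\circ$. Moreover, for each fixed $a$, the variable $Y=\langle a,\beta^\circ-\beta_{\rm ols}\rangle$ satisfies

1. $\mathbb EY=0$ and $\mathbb EY^2=(1\pm O(\theta))\,\nu\,\mathrm{se}(a)^2$,
2. $\mathbb EY^4=O(\log^2n)\,\nu^2\,\mathrm{se}(a)^4$, and
3. $\mathbb P\left[|Y|>30\,\mathrm{se}(a)\log n/\sqrt p\right]\le n^{-8}$.

*Proof.* Write $\rho=L/p$. Since $\theta\le30/\sqrt C$, we may take $\theta$ smaller than any fixed constant.

The algorithm is equivariant under invertible linear maps of the covariates, and balance is invariant under them. So assume $M=I$. Then $\mathrm{se}(a)=\|S^{-1}a\|$, $s_i=\|S^{-1}x_i\|$, and
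$$|e_i|\|x_i\|\le\sqrt L,\qquad s_i\|x_i\|\le L,\qquad\sum_is_i^2x_ix_i^\top\preceq LI,\qquad\sum_ie_i^2x_ix_i^\top=I.\tag{5}$$

**The martingale.** Rescale the weights to $\omega=2w/p$, which leaves the fit unchanged. By Claim 7, $\omega$ has law $(\det S_\omega/\det S)\,\mu^{\otimes n}$. Here $\mu$ is a law on $[0,2/p]$ with mean $1$ and variance $\nu$.

Reveal the coordinates of $\omega$ in an independent uniformly random order $i_1,\dots,i_n$. Let $\mathcal F_t$ record the first $t$ indices and their weights. Let $S_t$, $\beta_t$, and $e^t$ be the Gram matrix, fit, and residuals when all unrevealed weights are set to $1$.

Let $\tau$ be the first time at which one of the bounds
$$\|S_t^{-1}x_i\|\le2s_i,\qquad|e_i^t-e_i|\le\theta s_i/\sqrt L\qquad(i\in[n])\tag{6}$$
fails, with $\tau=\infty$ if none does. Define $\beta^\circ=\beta_{n\wedge\tau}$. While (6) holds, (5) and the triangle inequality give
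$$|e_i^t|\|x_i\|\le2\sqrt L,\qquad\sum_i(e_i^t)^2x_ix_i^\top\preceq2I.\tag{7}$$

Condition on $\mathcal F_{t-1}$ with $t\le\tau$, and on $i_t=j$. Put $h=x_j^\top S_{t-1}^{-1}x_j\le2L$, $\eta=\omega_j-1$, and $\zeta=\eta/(1+\eta h)$. Integrating out the later weights shows that $\omega_j$ has density $\det S_t/\det S_{t-1}=1+\eta h$ with respect to $\mu$. Therefore, conditionally,
$$\mathbb E\zeta=0,\qquad|\zeta|\le2/p,\qquad\mathbb E\zeta^2=\int\frac{\eta^2}{1+\eta h}\,d\mu=(1\pm4\rho)\nu\le2/p.\tag{8}$$

Fix $a\neq0$. Let $a_t=S_{t\wedge\tau}^{-1}a$ and $Y_t=\langle a,\beta_{t\wedge\tau}-\beta_{\rm ols}\rangle$, so that $\|a_0\|=\mathrm{se}(a)$ and $Y_n=Y$. For $t\le\tau$, the Sherman–Morrison formula gives the increments
$$\Delta a_t=-\zeta\,\langle x_j,a_{t-1}\rangle S_{t-1}^{-1}x_j,\qquad\Delta Y_t=\zeta\,\langle x_j,a_{t-1}\rangle e_j^{t-1}.$$
Both processes are martingales, so $\mathbb EY=0$.

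Given $\mathcal F_{t-1}$, the index $j$ is uniform on $n-t+1$ values. Hence (5)–(8) give
$$\|\Delta a_t\|\le4\rho\|a_{t-1}\|,\qquad\mathbb E[\|\Delta a_t\|^2\mid\mathcal F_{t-1}]\le\frac{8\rho\|a_{t-1}\|^2}{n-t+1},\tag{9}$$
$$|\Delta Y_t|\le\frac{4\sqrt L}p\|a_{t-1}\|,\qquad\mathbb E[(\Delta Y_t)^2\mid\mathcal F_{t-1}]\le\frac{4\|a_{t-1}\|^2}{p(n-t+1)}.\tag{10}$$
We will use $\sum_t(n-t+1)^{-1}\le2\log n$.

**Stopping is rare.** For this step, also stop both processes when $\|a_t\|$ first exceeds $2\|a_0\|$. Their total conditional variances are then at most $64\rho\|a_0\|^2\log n$ and $32\|a_0\|^2(\log n)/p$. Their increments are at most $8\rho\|a_0\|$ and $8\sqrt L\|a_0\|/p$. By Fact 15, with probability at least $1-n^{-8}$,
$$\max_t\|a_t-a_0\|\le\|a_0\|,\qquad\max_t|Y_t|\le\frac{30\|a_0\|\log n}{\sqrt p}=\frac{\theta\|a_0\|}{\sqrt L}.$$
On this event the additional stop never occurs, which proves part 3. For $a=x_i$, these inequalities give (6) up to and including time $n\wedge\tau$. A union bound yields $\mathbb P[\tau\le n]\le n^{-7}$.

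**Variance.** For $t\le\tau$, put $c_t=\langle x_{i_t},a_{t-1}\rangle e_{i_t}^{t-1}$ and $\bar c_t=\langle x_{i_t},a_0\rangle e_{i_t}$. Use the seminorm $\|c\|_*^2=\mathbb E\sum_{t\le n\wedge\tau}c_t^2$. By (8),
$$\mathbb EY^2=(1\pm4\rho)\,\nu\,\|c\|_*^2.$$
The last identity in (5) shows that $\|\bar c\|_*^2$ lies between $(1-n^{-7})\|a_0\|^2$ and $\|a_0\|^2$. Now decompose
$$c_t-\bar c_t=\langle x_{i_t},a_{t-1}-a_0\rangle e_{i_t}^{t-1}+\langle x_{i_t},a_0\rangle(e_{i_t}^{t-1}-e_{i_t}).$$

By (5) and (6), the second term has seminorm at most $\theta\|a_0\|$. For the first, (9) and orthogonality of martingale increments give
$$\mathbb E\|a_t-a_0\|^2\le(e^{16\rho\log n}-1)\|a_0\|^2\le32\rho\|a_0\|^2\log n.$$
By (7), its squared seminorm is therefore at most
$$\sum_t\frac{2\,\mathbb E\|a_{t-1}-a_0\|^2}{n-t+1}\le128\rho\|a_0\|^2\log^2n\le\theta^2\|a_0\|^2.$$
Both $\rho$ and $n^{-7}$ are at most $\theta$, so part 1 follows.

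**Fourth moment.** If $\Delta$ has mean zero and $\|\Delta\|\le\|z\|$, expanding the square gives $\mathbb E\|z+\Delta\|^4\le\|z\|^4+11\|z\|^2\,\mathbb E\|\Delta\|^2$. So (9) implies
$$\mathbb E\|a_t\|^4\le e^{176\rho\log n}\|a_0\|^4\le2\|a_0\|^4.$$
By (10) and Minkowski's inequality, the total conditional variance of $(Y_t)$ has $L^2$ norm $O(\|a_0\|^2(\log n)/p)$. Also by (10), $\sum_t\mathbb E(\Delta Y_t)^4=O(\rho\|a_0\|^4(\log n)/p^2)$. Fact 16 gives part 2.

**Safety.** The support $T$ of $w$ contains the Bernoulli sample $T_0$. By (5) and Fact 17, except with probability $3de^{-p/(8L)}\le n^{-8}$,
$$S_{T_0}\succeq\tfrac p2S,\qquad\sum_{i\in T_0}e_i^2x_ix_i^\top\succeq\tfrac p2I,\qquad\sum_{i\in T_0}\frac{s_i^2}Lx_ix_i^\top\preceq2pI.$$

Suppose also that $\tau=\infty$. Then $\beta_w=\beta^\circ$ and $(e_i^n)^2\ge e_i^2/2-\theta^2s_i^2/L$. For $\theta\le1/4$, this gives $M_T(\beta_w)\succeq pI/8$. With (7), we obtain
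$$\Lambda(T,\beta_w)\le32L/p<1/(m+k).$$

Finally, $\mathrm{Beta}(\kappa,\kappa)$ is the law of the median of $2\kappa-1$ independent uniforms, and the $\mathrm{Beta}(\kappa+1,\kappa)$ density is at most $2f$. By Hoeffding's inequality, every nonzero weight satisfies $|w_i-1/2|<1/16$, except with probability $4ne^{-(2\kappa-1)/128}\le n^{-8}$. The three failure probabilities sum to at most $n^{-6}$. ∎

## 4 Privacy Analysis of Algorithm 1

The normalizer $Z_v$ is sensitive to outlying covariates. We control it with a minor variant of the leverage filter of Brown, Hopkins, and Smith (2023), which `ISSP` also uses. Appendix B.2 gives the construction and proof.

**Claim 10 (Leverage filtering).** Suppose $J\lambda\le1/4$. `LeverageFilter` returns $\mathtt{SCORE}\in\{0,\dots,J\}$ and $v\in[0,1]^n$ with the following properties.

1. If all $h_i\le\lambda$, then $\mathtt{SCORE}=0$ and $v=\mathbf 1$.
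2. If $\mathtt{SCORE}<J$, then $x_ix_i^\top\preceq4\lambda S_v$ whenever $v_i>0$.
3. The scores of adjacent datasets differ by at most $2$. If both are below $J$, then $\|v-v'\|_1\le4$, viewing $v$ and $v'$ as weights on the $n+1$ rows of the union.

The parameters of Algorithm 1 satisfy $J\lambda\le1/4$.

**Claim 11 (One fit is private).** If adjacent datasets both have scores below $J$, the corresponding outputs of `RandomFit` are $(64p,2^{-k})$-indistinguishable.

*Proof.* Work on the union of the two datasets. Let $\underline v$ and $\overline v$ be the entrywise minimum and maximum of $v$ and $v'$.

By Claim 10, $S_{\underline v}\succeq(1-16\lambda)S_v\succeq S_v/2$, and likewise for $v'$. So $S_v$ and $S_{v'}$ are either both singular, in which case we are done, or both invertible. In the latter case, $x_i^\top S_{\underline v}^{-1}x_i\le8\lambda$ on both supports. Hence
$$Z_{\overline v}/Z_{\underline v}\le\exp\operatorname{tr}\!\left(S_{\underline v}^{-1}(S_{\overline v}-S_{\underline v})\right)\le e^{32\lambda}\le e^p.\tag{11}$$

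Fix $E\subseteq\mathbb R^d$, an index $i$, and a vector $u$ between $\underline v$ and $\overline v$. Let $F^{\rm in}$ and $F^{\rm out}$ be the expectation defining $F_u=F_u(E)$ in (1), with $i$ forced into and out of $T$. Then
$$\partial_iF_u=p(F^{\rm in}-F^{\rm out}),\qquad F^{\rm out}\le F_u/(1-p)\le2F_u.$$
Claim 8 gives $F^{\rm in}\le6F^{\rm out}+2^{1-k}Z_{\overline v}$. Thus
$$|\partial_iF_u|\le12p\left(F_u+2^{-k}Z_{\overline v}/6\right).$$
So $\log(F_u+2^{-k}Z_{\overline v}/6)$ changes by at most $48p$ between $v$ and $v'$. Using (11) and $p\le1/128$,
$$P_{v'}(E)\le e^{49p}\left(P_v(E)+2^{-k}/6\right)\le(1+64p)P_v(E)+2^{-k}.$$
The same holds with $v$ and $v'$ exchanged.

An event containing $\bot$ has probability at least $1/2$ under both laws. Applying the last bound to its complement shows that its two probabilities differ by at most $32p+2^{-k}$. So it satisfies the same inequality. ∎

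**Lemma 12 (Main privacy guarantee).** Algorithm 1 is $(\varepsilon,\delta)$-differentially private.

*Proof.* The test in step 3 is $(\varepsilon/2,0)$-private. Fix adjacent datasets.

Suppose one score equals $J$. Then both are at least $J-2$, so each run passes the test with probability at most $\frac12e^{-2k+1/2}\le\delta$. A failed test always produces `FAIL`, so the outputs are $(\varepsilon/2,\delta)$-indistinguishable.

Otherwise Claim 11 applies to each of the $B\le n^2$ calls, and $B2^{-k}\le\delta/4$. By the definition of $B$, either $B\varepsilon_0\le\varepsilon/2$ or
$$\varepsilon_0\sqrt{2B\log(4/\delta)}+B\varepsilon_0(e^{\varepsilon_0}-1)\le\varepsilon/2.$$
By Fact 18, the calls are jointly $(\varepsilon/2,\delta/2)$-indistinguishable. Composing with the test completes the proof. ∎

## 5 Utility Analysis of Algorithm 1

To define $\widehat{\mathrm{se}}(a)$, form the numbers
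$$D_l=\langle a,\tilde\beta_{2l}-\tilde\beta_{2l-1}\rangle^2/(2\nu),\qquad1\le l\le N/2.$$
Split them into $\lceil32\log n\rceil$ equal groups, discarding any remainder. Let $\widehat{\mathrm{se}}(a)^2$ be the median of the group averages.

**Lemma 13 (Main accuracy guarantee).** Parts 2 and 3 of Theorem 2 hold.

*Proof.* Since $h_i\le L\le\lambda$, the filter returns $\mathtt{SCORE}=0$ and $v=\mathbf 1$. The test then fails with probability at most $n^{-4}$.

A fit with $k$-safe weights is released with probability exactly $1/2$. By Claim 9, the released list is therefore within total variation distance $Bn^{-6}\le n^{-4}$ of $N\sim\mathrm{Bin}(B,1/2)$ independent copies of $\beta^\circ$, with $N$ independent of the copies. Since $B\ge\varepsilon/(256p)\ge32\log n$, conditioning on $N\ge B/4$ costs another $n^{-4}$. We analyze this idealized list.

Its average has mean $\beta_{\rm ols}$ and covariance $\mathbb E[1/N]\,(1\pm O(\theta))\,\nu V$. Moreover,
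$$N=\Omega\!\left(\frac{\varepsilon^2}{p^2\log(1/\delta)}\right).\tag{12}$$
This proves part 2.

The hypotheses of part 3 imply those of part 2. They also give $\theta\le30\alpha/\sqrt C$ and, by (12), $N=\Omega(C^2\ell^3/\alpha^4)$.

Fix $a$. Replace each copy of $Y$ by zero if it exceeds the threshold in Claim 9(3). This changes some copy with probability at most $n^{-6}$, and it moves the mean by at most $n^{-4}(\mathbb EY^2)^{1/2}$. By Bernstein's inequality, with probability $1-O(n^{-4})$,
$$|\langle a,\tilde\beta-\beta_{\rm ols}\rangle|\le O\!\left(\sqrt{\frac{\log n}{pN}}+\frac{\log^2n}{N\sqrt p}\right)\mathrm{se}(a)=O\!\left(\frac\alpha{\sqrt C}\right)\mathrm{se}(a).$$

By Claim 9, the $D_l$ are independent with mean $(1\pm O(\theta))\,\mathrm{se}(a)^2$ and variance $O(\log^2n)\,\mathrm{se}(a)^4$. Apply Chebyshev's inequality within each group and Hoeffding's inequality across groups. With probability at least $1-n^{-4}$, the estimate $\widehat{\mathrm{se}}(a)^2$ has relative error
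$$O\!\left(\theta+\sqrt{\log^3n/N}\right)=O(\alpha/\sqrt C).$$
A union bound over the list of vectors finishes the proof. ∎

**Lemma 14 (Heteroskedastic data is balanced).** In the model of Corollary 4, with probability at least $1-n^{-2}$, the dataset is $O(L_0\log n)$-balanced and $V=(1\pm O(\sqrt{L_0}\log n))V_\sigma$.

*Proof.* The hypothesis on $p$ makes $L_0\log^2n$ small. Assume $M_\sigma=I$, and let $s_i$ refer to $\sigma$.

Write $e_i=\sigma_iz_i-\xi_i$, where $\xi_i=x_i^\top(\beta_{\rm ols}-\beta^*)$. Each $\xi_i$ is a linear combination of the $z_j$ with variance $s_i^2$. So with probability at least $1-n^{-3}$, every $i$ satisfies $z_i^2=O(\log n)$ and $\xi_i^2=O(s_i^2\log n)$.

Truncating $z_i^2$ at this level changes its mean by at most $1/n$. The truncated matrices $\sigma_i^2z_i^2x_ix_i^\top$ have norm $O(L_0\log n)$. By Fact 17 and condition 3, with probability at least $1-n^{-2}$ overall,
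$$\sum_i\sigma_i^2z_i^2x_ix_i^\top=(1\pm O(\sqrt{L_0}\log n))I,\qquad\sum_i\xi_i^2x_ix_i^\top\preceq O(L_0\log n)I.$$
The triangle inequality gives $M=(1\pm O(\sqrt{L_0}\log n))I$, and hence the claim about $V$.

Conditions 2 and 3 thus pass from $\sigma$ to $e$ with a constant-factor loss. Condition 1 follows from
$$e_i^2\|x_i\|^2\le O(\log n)(\sigma_i^2+s_i^2)\|x_i\|^2=O(L_0\log n).\qquad∎$$

*Proof of Corollary 4.* On the event of Lemma 14, take the idealized vector from Theorem 2(2). Off that event, take $\beta_{\rm ols}$. Given the data, this vector has mean $\beta_{\rm ols}$ and covariance at most $O(p\log(1/\delta)/\varepsilon^2)V_\sigma$. Now apply the law of total covariance. ∎

## 6 Running-Time Analysis of Algorithm 1

The filter has $2J+1$ levels and deletes at most $n$ points at each. Recomputing the leverages after a deletion takes $O(nd^2+d^3)$ operations.

The set $T_1$ is a projection determinantal process of rank $d$, which can be sampled exactly in polynomial time (Hough et al., 2006). Each Beta weight is an order statistic of $O(\log n)$ uniforms. Computing $\beta_w$ and $\phi(w)$ takes $O(nd^2)$ operations.

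Since $B\le n^2$ and $J=O(nk)$, part 4 of Theorem 2 follows.

## A Additional Related Work

**Private linear regression.** After `ISSP`, Anderson et al. (2025) obtained optimal dependence on the privacy parameters for homoskedastic Gaussian data, using about $d^2$ samples. Lev et al. (2026) bound the excess risk of sketching methods on bounded data. These guarantees concern prediction error, which does not control each coefficient relative to its robust standard error.

**Private inference.** Sheffet (2017) gives confidence intervals in the homoskedastic model. Avella-Medina et al. (2023) add noise to the two matrices in the sandwich, for losses with bounded derivatives. Sopa et al. (2026) give heteroskedasticity-consistent inference for longitudinal data by averaging per-user regressions. Smith (2011) and Chadha et al. (2024) use subsamples for asymptotically efficient estimation and for confidence intervals, respectively. We know of no earlier work that obtains sandwich-relative accuracy in all directions from nearly $d$ samples.

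**Borrowed ideas.**

- Step 3 of Algorithm 1 is propose-test-release (Dwork and Lei, 2009).
- Blocki et al. (2012) showed that randomly combining rows can supply privacy noise.
- The change of variables in Claim 8 is in the spirit of objective perturbation (Chaudhuri et al., 2011).
- Combining subsampling with suppression goes back at least to Li et al. (2012). A version for scores that are monotone under deletion is Lemma 7 of arXiv:2612.50950.
- Determinant-weighted resampling for regression appears in Wu (1986).
- The decomposition into a volume-sampled basis and independent rows is due to Dereziński, Warmuth, and Hsu (2022) and Dereziński, Liang, and Mahoney (2020).

## B Preliminaries

### B.1 Concentration and Composition

**Fact 15 (Pinelis, 1994, Theorem 3.4, in Bernstein form).** Let $(W_t)$ be a martingale in a Euclidean space with $W_0=0$. Suppose that, almost surely, $\|\Delta W_t\|\le b$ and $\sum_t\mathbb E[\|\Delta W_t\|^2\mid\mathcal F_{t-1}]\le s^2$. Then
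$$\mathbb P\left[\max_t\|W_t\|\ge u\right]\le2\exp\!\left(-\frac{u^2}{2s^2+2bu/3}\right).$$

**Fact 16 (Burkholder, 1973).** A real martingale with $W_0=0$ satisfies
$$\mathbb EW_n^4=O\!\left(\mathbb E\Big(\sum_t\mathbb E[(\Delta W_t)^2\mid\mathcal F_{t-1}]\Big)^2+\sum_t\mathbb E(\Delta W_t)^4\right).$$

**Fact 17 (Tropp, 2012).** Let $W$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $b$, and let $u\in(0,1]$.

- If $\mathbb EW\succeq cI$, then $W\succeq(1-u)cI$ except with probability $de^{-u^2c/(2b)}$.
- If $\mathbb EW\preceq cI$, then $W\preceq(1+u)cI$ except with probability $de^{-u^2c/(3b)}$.

**Fact 18 (Composition; Dwork et al., 2010).** If $P$ and $Q$ are $(\varepsilon_0,\delta_0)$-indistinguishable, their $B$-fold products are $(B\varepsilon_0,B\delta_0)$-indistinguishable. For every $\delta'\in(0,1)$, they are also $(\varepsilon',B\delta_0+\delta')$-indistinguishable with $\varepsilon'=\varepsilon_0\sqrt{2B\log(1/\delta')}+B\varepsilon_0(e^{\varepsilon_0}-1)$.

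### B.2 Details on `LeverageFilter`

The construction and argument are those of Brown, Hopkins, and Smith (2023), with slightly different thresholds.

For $0\le j\le2J$, let $\lambda_j=1/(\lambda^{-1}-j)\le2\lambda$. Call $A\subseteq[n]$ *$j$-valid* if $x_ix_i^\top\preceq\lambda_jS_A$ for all $i\in A$. Unions of $j$-valid sets are $j$-valid, so there is a largest one, $A_j$. These sets satisfy $A_j\subseteq A_{j+1}$. Repeatedly deleting violators from $[n]$ finds $A_j$, because no member of $A_j$ is ever a violator. The filter returns
$$\mathtt{SCORE}=\min\Big\{J,\ \min_{0\le j\le J}(n-|A_j|+j)\Big\},\qquad v=\frac1J\sum_{j=J+1}^{2J}\mathbf 1_{A_j}.$$

*Proof of Claim 10.* For part 1, note that $A_0=[n]$.

If $\mathtt{SCORE}<J$, then $A_J$ omits fewer than $J$ points. Hence
$$S_v\succeq S_{A_J}\succeq(1-2J\lambda)S_{A_{2J}}\succeq S_{A_{2J}}/2.$$
The support of $v$ is $A_{2J}$, so part 2 follows.

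For part 3, suppose the datasets differ at $i^*$. Since $\lambda_j/(1-\lambda_j)=\lambda_{j+1}$, deleting one point from a $j$-valid set leaves a $(j+1)$-valid set. So $A_j\setminus\{i^*\}\subseteq A'_{j+1}$ for $j<2J$, and symmetrically.

A score below $J$ is attained at some $j<J$, so the scores differ by at most $2$. The same inclusions give $|v_i-v_i'|\le1/J$ for $i\ne i^*$. If both scores are below $J$, then $v_i=v_i'=1$ outside a set of at most $2J$ indices. The shared rows thus contribute at most $2$ to $\|v-v'\|_1$, and the two versions of row $i^*$ contribute at most $2$ more. ∎

## C Deferred Proofs

*Proof of Claim 3.* For part 1, $M\preceq R^2S$ gives $s_i^2\le R^2L_0$. Also, $R^2S\preceq KM$ gives $x_i^\top M^{-1}x_i\le KL_0/R^2$. Conditions 1 and 2 follow, since $K\ge1$. For condition 3,
$$\sum_is_i^2x_ix_i^\top\preceq R^2L_0S\preceq KL_0M.$$

For part 2, let $u_1,\dots,u_d$ be the standard basis and let $r=5/4$. *Level $j$* consists of $q$ copies of $u_j$ and, if $j<d$, also $q$ copies of $u_j+u_{j+1}$. Within each group of copies, label half with $r^j$ and half with $-r^j$. Then $\beta_{\rm ols}=0$ and $R=r^d$.

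The matrix $S$ is tridiagonal, with $qI\preceq S\preceq5qI$. Write $S=3q(I-W)$, where $W$ is tridiagonal and $\|W\|\le2/3$. The Neumann series gives
$$|(S^{-1})_{jl}|\le(2/3)^{|j-l|}/q.$$
With $D=\operatorname{diag}(r^{2j})$, we also have $qD\preceq M\preceq5qD$. So a row $x_i$ at level $j$ satisfies
$$x_i^\top M^{-1}x_i\le\frac{2r^{-2j}}q,\qquad s_i^2\le5q\sum_lr^{2l}(S^{-1}x_i)_l^2=O\!\left(\frac{r^{2j}}q\right)=O\!\left(\frac{e_i^2}q\right).$$
Here the sum is geometric because $2r/3<1$.

All three conditions therefore hold with $L=O(1/q)=O(d/n)$. Taking $x_i=u_1$ gives $V_{11}=O(1/q)$, whereas $R^2(S^{-1})_{11}\ge r^{2d}/(5q)$. ∎

## D Lower Bound

The proof adapts the Hammersley–Chapman–Robbins argument to approximate privacy. See Nikolov and Tang (2024) for related bounds in mean estimation.

*Proof of Theorem 5.* Zeroing row $i$ changes the OLS solution by $-b_i/(1-h_i)$, where $b_i=e_iS^{-1}x_i$. Note that $V=\sum_ib_ib_i^\top$.

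Let $P$ and $Q$ be the densities, with respect to a common measure, of the unbiased vectors before and after zeroing row $i$. The two laws are $(\varepsilon,\varepsilon^2/16)$-indistinguishable, since $\delta+(1+e)\varepsilon^2/100\le\varepsilon^2/16$. Pointwise,
$$|P-Q|\le(e^\varepsilon-1)P+(Q-e^\varepsilon P)_++(P-e^\varepsilon Q)_+.$$
The last two terms are bounded by $Q$ and $P$ respectively, and each has mass at most $\varepsilon^2/16$.

Fix $a$. Put $s^2=a^\top\Gamma a$ and $\Delta=|\langle a,b_i\rangle|/(1-h_i)$. Integrate $|\langle a,\beta-\beta_{\rm ols}\rangle|$ against the pointwise bound and apply Cauchy–Schwarz to each term:
$$\Delta\le2\varepsilon s+\tfrac\varepsilon4\sqrt{s^2+\Delta^2}+\tfrac\varepsilon4s.$$
Hence $\Delta\le4\varepsilon s$. As $a$ was arbitrary, $b_ib_i^\top\preceq16\varepsilon^2\Gamma$ for every $i$.

Summing over $i$ shows that $\Gamma$ is invertible. Then $b_i^\top\Gamma^{-1}b_i\le16\varepsilon^2$, so $\operatorname{tr}(\Gamma^{-1}V)\le16n\varepsilon^2$. At least half the eigenvalues of $\Gamma^{-1/2}V\Gamma^{-1/2}$ are therefore at most $32n\varepsilon^2/d$, which proves part 1.

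If $\Gamma\preceq\gamma V$, then $e_i^2x_i^\top M^{-1}x_i=b_i^\top V^{-1}b_i\le16\varepsilon^2\gamma$, which proves part 2. ∎

Finally, we check that Algorithm 1 meets the theorem's hypotheses when $\delta\le\varepsilon^2/100$. Take an $L$-balanced dataset with $L$ small and $M=I$, and zero one row. By (5) and Sherman–Morrison, the new Gram matrix and the residuals of the remaining rows satisfy
$$\|(S')^{-1}a\|\le(1+2L)\|S^{-1}a\|,\qquad|e_i'-e_i|\le2\sqrt L\,s_i.$$
It follows from (5) that $M'=(1\pm O(L))I$, that $V'\preceq O(1)V$, and that the new dataset is $O(L)$-balanced.

So Theorem 2(2), with $L$ enlarged by a constant factor, applies to all $n+1$ datasets with the common bound $\Gamma=O(\gamma)V$. Its total variation error satisfies $n^{-2}\le\varepsilon^2/100$, because $1/n\le p\le\varepsilon/128$.
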